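\documentclass[preprint,3p,10pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{A short proof of a uniform $L^1$ law of large numbers with an estimated translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lafaye de Micheaux and Ouimet (2018) proved a uniform $L^1$ law of large numbers for averages of $h(X_i-\theta_n)$, where $\theta_n$ is a consistent estimator and $h$ may be unbounded at the origin. We give a short proof. The residual $X_1-\theta_n$ is clipped to a random interval that does not depend on $n$, and the result follows by dominated convergence. Neither uniform integrability nor integration by parts is needed, and two of the original assumptions can be deleted. We also show that the version for $M$-estimators holds exactly when the estimating function takes both signs, a condition missing from the original statement.
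\end{abstract}

\begin{keyword}
uniform law of large numbers \sep dominated convergence \sep M-estimators \sep residuals
\MSC[2020]{60F25}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Suppose that a statistic $T_n(\theta)$ is built from i.i.d.\ observations $X_1,\ldots,X_n$ and an unknown location $\theta\in\R$, and that a consistent estimator $\theta_n^{\star}$ is substituted for $\theta$. When $T_n$ is absolutely continuous with derivative $t\mapsto n^{-1}\sum_{i=1}^n h(X_i-t)$, the substitution changes the statistic by
\begin{equation*}
T_n(\theta_n^{\star})-T_n(\theta)=(\theta_n^{\star}-\theta)\int_0^1\frac1n\sum_{i=1}^n h(X_i-\theta_{n,v})\,dv,
\qquad \theta_{n,v}\circeq\theta+v(\theta_n^{\star}-\theta).
\end{equation*}
This calls for a law of large numbers for the integrand that is uniform in $v$.

There is a large literature on such substitutions; see \citet{dWR87} for $U$- and $V$-statistics and \citet{vdVW07} for empirical processes. The usual tools are the uniform laws in \citet[Theorem~16(a)]{Fer96} and \citet[Section~2.4]{vdVW96}. They require an integrable envelope for the translates of $h$, which is generally unavailable if $h$ is unbounded near $0$. Logarithmic singularities of this kind occur in score tests for the Laplace distribution \citep{DLO18}.

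To allow for such functions, \citet[Theorem~2.6]{LO18}, abbreviated LO below, gave conditions under which
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\,\sup_{v\in[0,1]}\EE\left|\frac1n\sum_{i=1}^n\ind_{\{X_i\neq\theta_{n,v}\}}h(X_i-\theta_{n,v})-\EE\big[h(X_1-\theta)\big]\right|=0.
\end{equation}
Their proof, the only one we know of, rests on the uniform integrability of the summands. To obtain it, they condition on $X_1$, integrate by parts over four regions, and control the six terms that result. One assumption serves to justify the integration by parts and another to dispose of boundary terms. The argument is then repeated with a supremum over $v$.

Our proof replaces this computation by a clipping of the residual $X_1-\theta_{n,v}$ to one random interval. Inside the interval and away from $0$, the function $h$ does have an integrable envelope. The error due to clipping is bounded by a single nonnegative integral, whose mean vanishes in the limit because the estimator is consistent. No boundary terms arise, and both assumptions just mentioned become unnecessary. We keep three ideas from LO: the reduction to one summand, the estimate near the origin, and the leave-one-out comparison for $M$-estimators. Truncation is of course a classical device, as is domination by a bound that varies with $n$ \citep[cf.][]{Pra60}.

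Section~\ref{sec:proof} contains the complete proof. It covers every case of the theorem of LO except that of $M$-estimators whose estimating function vanishes on a half-line. In Section~\ref{sec:example}, we show that the theorem is false for each such function.

\section{A short proof of the uniform \texorpdfstring{$L^1$}{L1} law of large numbers}\label{sec:proof}

The assumptions carry the same labels as in LO, which explains the gaps in their numbering. We fix $\theta\in\R$, i.i.d.\ real random variables $X_1,X_2,\ldots$, and estimators $\theta_n^{\star}$, each a measurable function of $(X_1,\ldots,X_n)$. We also fix constants $N\in\N$, $C,\gamma,p,\alpha_0>0$ and $\beta_0>\gamma$. Using the same $N$ and $C$ in all the assumptions loses nothing, since both can be increased. For $v\in[0,1]$, write
\begin{equation*}
\theta_{n,v}\circeq\theta+v(\theta_n^{\star}-\theta),\qquad X\circeq X_1-\theta,\qquad Y_{n,v}\circeq X_1-\theta_{n,v}.
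\end{equation*}
The tails of the estimator enter the proof only through the events
\begin{equation*}
A_{n,v}(u)\circeq
\begin{cases}
\{X+\gamma\leq u\leq Y_{n,v}\}, & \text{if } u>0,\\
\{Y_{n,v}\leq u\leq X-\gamma\}, & \text{if } u<0,
\end{cases}
\end{equation*}
so we begin by bounding their probabilities.

\begin{lemma}\label{lem:tail}
Assume one of the following two conditions.
\begin{description}
\item[(E.5.unif)] For almost every $x$ under the law of $X$, all $n\geq N$ and all $v\in[0,1]$,
\begin{align*}
\PP(\theta_{n,v}-\theta\leq x-u\mid X=x)&\leq Ce^{-|x-u|^p}\quad\text{whenever } u\geq(x+\gamma)\vee\beta_0,\\
\PP(\theta_{n,v}-\theta\geq x-u\mid X=x)&\leq Ce^{-|x-u|^p}\quad\text{whenever } u\leq(x-\gamma)\wedge(-\beta_0).
\end{align*}
\item[(E.5.M)] There is a non-decreasing $\psi:\R\to\R$, with $\psi(0)=0$ and taking both signs, such that for all $n\geq N$,
\begin{equation}\label{eq:M}
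\sum_{i=1}^n\psi(X_i-\theta_n^{\star})=0\ \text{ a.s.}
\qquad\text{and}\qquad
\PP(|\theta_n^{\star}-\theta|\geq t)\leq Ce^{-t^p}\ \text{ for all } t\geq\gamma.
\end{equation}
\end{description}
Then there is $\beta>\beta_0$ such that
\begin{equation}\label{eq:tail}
\PP(A_{n,v}(u))\leq C\,\EE\big[e^{-|X-u|^p}\big]\qquad\text{for all } n>N,\ v\in[0,1],\ |u|\geq\beta.
\end{equation}
\end{lemma}

\begin{remark}
Condition (E.5.M) is the hypothesis of Lemma~2.5 in LO, with the words ``taking both signs'' added. They exclude choices such as $\psi\equiv0$, for which every estimator solves the estimating equation. Lemma~\ref{lem:example} shows that they are necessary.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By translation we may take $\theta=0$, and by reflection it is enough to treat $u>0$. Then
\begin{equation*}
A_{n,v}(u)=\{v\theta_n^{\star}\leq X-u\leq-\gamma\}.
\end{equation*}
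Under (E.5.unif), take any $\beta>\beta_0$ and integrate the first bound over $x\leq u-\gamma$ against the law of $X$.

Under (E.5.M), take $\beta>\beta_0$ with $\psi(-\beta)<0<\psi(\beta)$, and let $\theta'\circeq\theta_{n-1}^{\star}(X_2,\ldots,X_n)$. On $A_{n,v}(u)$ we have $\theta_n^{\star}\leq v\theta_n^{\star}\leq X-u$, so that $\psi(X_1-\theta_n^{\star})\geq\psi(u)>0$. Hence, almost surely on this event,
\begin{equation*}
\sum_{i=2}^n\psi(X_i-\theta_n^{\star})<0=\sum_{i=2}^n\psi(X_i-\theta'),
\end{equation*}
which forces $\theta'<\theta_n^{\star}$. Thus $\PP(A_{n,v}(u))\leq\PP(\theta'\leq X-u\leq-\gamma)$. Since $\theta'$ is independent of $X$ and distributed as $\theta_{n-1}^{\star}$, the tail bound in \eqref{eq:M} gives \eqref{eq:tail}.
\end{proof}

Here is the theorem of LO, without the two superfluous assumptions.

\begin{theorem}\label{thm:main}
Let $h:\R\setminus\{0\}\to\R$ be measurable. Assume {\bf (E.5.unif)} or {\bf (E.5.M)}, together with the following.
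\begin{description}
\item[(X.1)] $\PP(X=0)=0$.
\item[(E.1.unif)] $\theta_n^{\star}\to\theta$ in probability.
\item[(E.2.unif)] For each $n$ and $v$, the law of $(X_i-\theta_{n,v},X_i-\theta)$ is the same for $i=1,\ldots,n$.
\item[(E.4.unif)] Either $h$ is bounded near $0$, or $\PP(Y_{n,v}\in B)\leq C\,\mathrm{Leb}(B)$ for all $n\geq N$, all $v\in[0,1]$ and all Borel sets $B\subseteq[-\alpha_0,\alpha_0]$ of positive Lebesgue measure.
\item[(H.1)] Almost surely, $X$ is not a discontinuity point of $h$.
\item[(H.2)] $\EE|h(X)|<\infty$.
\item[(H.3)] $h$ is locally bounded on $\R\setminus\{0\}$.
\item[(H.4)] $\int_{|u|\leq\alpha_0}|h(u)|\,du<\infty$.
\item[(H.5).1] $h$ is absolutely continuous on every bounded interval contained in $\{u:|u|>\beta_0\}$.
\item[(H.5).2] $\sup_{|t|\leq\gamma}|h(X-t)|\ind_{\{|X-t|\geq\beta_0\}}\leq M$ a.s., for some integrable random variable $M$.
\item[(H.5).4] $\int_{|u|\geq\beta_0}|h'(u)|\,\EE[e^{-|X-u|^p}]\,du<\infty$.
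\item[(H.5).5] $\sign(u)\sign(h(u))\,h'(u)\geq0$ for almost every $u$ with $|u|\geq\beta_0$.
\end{description}
Then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Take $\theta=0$ and set $h(0)\circeq0$, which absorbs the indicators in \eqref{eq:main}. It suffices to prove convergence along an arbitrary deterministic sequence $v_n\in[0,1]$. Fix one, and write $Y_n\circeq Y_{n,v_n}$ and $A_n(u)\circeq A_{n,v_n}(u)$. By (E.2.unif) and the triangle inequality, the expectation in \eqref{eq:main} is at most
\begin{equation*}
\EE|h(Y_n)-h(X)|+\EE\bigg|\frac1n\sum_{i=1}^nh(X_i)-\EE[h(X)]\bigg|.
\end{equation*}
The second term tends to $0$ by (H.2) and the $L^1$ law of large numbers for integrable i.i.d.\ variables. For the first, take $\beta$ from Lemma~\ref{lem:tail} and let $Z_n$ be the point nearest to $Y_n$ in the interval
\begin{equation*}
I\circeq\big[(X-\gamma)\wedge(-\beta),\ (X+\gamma)\vee\beta\big].
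\end{equation*}

\smallskip
\noindent\emph{Step 1: $\EE|h(Y_n)-h(Z_n)|\to0$.}
If $Y_n\neq Z_n$, then every $u$ between $Z_n$ and $Y_n$ satisfies $|u|\geq\beta$, and $A_n(u)$ occurs. By (H.5).1 and Tonelli's theorem,
\begin{equation*}
\EE|h(Y_n)-h(Z_n)|\leq\EE\int_{|u|\geq\beta}|h'(u)|\,\ind_{A_n(u)}\,du=\int_{|u|\geq\beta}|h'(u)|\,\PP(A_n(u))\,du.
\end{equation*}
For each $u$, we have $\PP(A_n(u))\leq\PP(|\theta_n^{\star}|\geq\gamma)\to0$ by (E.1.unif). By \eqref{eq:tail} and (H.5).4, dominated convergence applies, and the last integral tends to $0$.

\smallskip
\noindent\emph{Step 2: $\EE|h(Z_n)-h(X)|\to0$.}
Since $X\in I$, we have $|Z_n-X|\leq|Y_n-X|\leq|\theta_n^{\star}|$. By (X.1) and (H.1), $h$ is a.s.\ continuous at $X$, so $\Delta_n\circeq|h(Z_n)-h(X)|\to0$ in probability.

Let $\alpha=0$ if $h$ is bounded near $0$, and let $\alpha\in(0,\alpha_0\wedge\beta)$ be arbitrary otherwise. In both cases, $K\circeq\sup_{\alpha\leq|u|\leq\beta}|h(u)|$ is finite by (H.3). We claim that, almost surely,
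\begin{equation}\label{eq:envelope}
|h(Z_n)|\leq K+M+R_n,\qquad\text{where } R_n\circeq|h(Y_n)|\ind_{\{|Y_n|<\alpha\}}.
\end{equation}
This is clear if $|Z_n|\leq\beta$, because $|Z_n|<\alpha$ implies $Z_n=Y_n$. If $Z_n>\beta$, then $Z_n\leq X+\gamma$. By (H.5).1 and (H.5).5, $h^2$ is locally absolutely continuous on $[\beta,\infty)$ with derivative $2hh'\geq0$, so $|h|$ is non-decreasing there. Hence $|h(Z_n)|\leq|h(X+\gamma)|\leq M$ by (H.5).2. The case $Z_n<-\beta$ is symmetric, and \eqref{eq:envelope} follows.

With $W\circeq K+M+|h(X)|$, which is integrable, \eqref{eq:envelope} yields $\Delta_n\leq(\Delta_n\wedge W)+R_n$. Dominated convergence, in its version for convergence in probability, gives $\EE[\Delta_n\wedge W]\to0$. If $\alpha=0$, then $R_n=0$ and we are done. Otherwise, (E.4.unif) bounds the law of $Y_n$ on $[-\alpha_0,\alpha_0]$ by $C\,\mathrm{Leb}$ for $n\geq N$ (to cover a null set, add an arbitrarily short interval to it). Therefore
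\begin{equation*}
\limsup_{n\to\infty}\EE[\Delta_n]\leq\limsup_{n\to\infty}\EE[R_n]\leq C\int_{-\alpha}^{\alpha}|h(u)|\,du,
\end{equation*}
and the right-hand side tends to $0$ with $\alpha$, by (H.4).
\end{proof}

\begin{remark}\label{rem:unused}
Theorem~2.6 of LO also assumes the following two conditions, which were not used above.
\begin{description}
\item[(E.6.unif)] For all large $n$, all $v\in[0,1]$ and almost every $x$ under the law of $X$, the conditional law of $Y_{n,v}$ given $X=x$ is absolutely continuous on $\{u:|u|\geq\beta_0,\ |x-u|>\gamma\}$.
\item[(H.5).3] The family $\{|h(u)|e^{-|X-u|^p}\}_{|u|\geq\beta_0}$ is uniformly integrable and tends to $0$ a.s.\ as $|u|\to\infty$.
\end{description}
\end{remark}

\section{Example}\label{sec:example}

This section is not needed for the proof above. Its purpose is to show that the sign requirement in (E.5.M) removes only functions $\psi$ for which the original statement fails. In LO, the requirement is needed in (2.12) and (2.13), where two roots are ordered on the basis of a weak inequality between estimating sums.

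\begin{lemma}\label{lem:example}
Let $\psi:\R\to\R$ be non-decreasing with $\psi(0)=0$, and suppose that $\psi$ does not take both signs. Then one can choose $(X_i)$, $(\theta_n^{\star})$ and $h$ so that \eqref{eq:M}, the assumptions (X.1) to (H.5).5 listed in Theorem~\ref{thm:main}, and both conditions of Remark~\ref{rem:unused} hold, while the supremum in \eqref{eq:main} is infinite for every $n$.
\end{lemma}

\begin{proof}
After a reflection, we may assume that $\psi=0$ on $[0,\infty)$. Take $\theta=0$, $N=C=\gamma=p=\alpha_0=1$ and $\beta_0=2$. Let the $X_i$ be exponential with mean $1$, and put
\begin{equation*}
h(y)\circeq e^{2|y|/3},\qquad S_n\circeq X_1+\cdots+X_n,\qquad\theta_n^{\star}\circeq-\tfrac12S_n\ind_{\{S_n\geq6n\}}.
\end{equation*}
Conditions (X.1), (E.2.unif), (E.4.unif), (H.1) to (H.4), (H.5).1 and (H.5).5 are immediate. We check the others.
\begin{description}
\item[\eqref{eq:M} and (E.1.unif)] The estimating equation holds because $X_i-\theta_n^{\star}\geq0$ for all $i$. Since $\EE[e^{3S_n/4}]=4^n$ and $4<e^{3/2}$, Markov's inequality gives $\PP(S_n\geq s)\leq4^ne^{-3s/4}\leq e^{-s/2}$ for $s\geq6n$. Hence, for all $t>0$,
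\begin{equation*}
\PP(|\theta_n^{\star}|\geq t)=\PP\big(S_n\geq(2t)\vee(6n)\big)\leq e^{-(t\vee3n)}.
\end{equation*}
\item[(E.6.unif)] For $n\geq2$, the sum $S_n$ has a density given $X=x$. So the conditional law of $Y_{n,v}$ is absolutely continuous apart from a possible atom at $x$, which lies outside $\{u:|x-u|>\gamma\}$.
\item[(H.5).2] Take $M=e^{2(X+1)/3}$.
\item[(H.5).3 and (H.5).4] Use $|h'|\leq h$, the bound $h(u)e^{-|X-u|}\leq e^{2X/3}e^{-|X-u|/3}$, and $\EE[e^{2X/3}]=3$.
\end{description}
Now take $v=1$. On $\{X_1\geq6n\}$ we have $X_1-\theta_n^{\star}\geq3X_1/2$, so
\begin{equation*}
\EE\big[h(X_1-\theta_n^{\star})\big]\geq\EE\big[e^{X_1}\ind_{\{X_1\geq6n\}}\big]=\infty.
\end{equation*}
The summands in \eqref{eq:main} are nonnegative and $\EE[h(X)]=3$, so the expectation there is infinite.
\end{proof}

\end{document}
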